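# Monotonicity of $q$-values for equivalence: sharp thresholds in every dimension, for normal and non-normal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of evidence for equivalence ought to weaken as the data become noisier. Tuke, Glonek and Solomon (2012) proved that the $q$-value does so, whatever the prior, for one normal observation and a cutoff $\ell$ smaller than the equivalence margin $\varepsilon$. In this paper, we extend their theorem to every dimension $d$ and to all spherically symmetric errors whose log-length has a log-concave density. The sharp condition for this class is $\ell\le\varepsilon$ when $d=1$, and $\ell\le\varepsilon/\sqrt2$ for each $d\ge2$. For positive continuous spherical densities, we show that the condition on the errors is necessary, and that a bounded equivalence region and a bounded convex significance region must be concentric balls. For normal errors this leads to a complete classification: the $q$-value is monotonic for every prior exactly when $\ell\le\rho_d\varepsilon$, where $\rho_1=1$ and $1/\sqrt2<\rho_d<1$ for $d\ge2$. We also prove that $\rho_d=1/\sqrt2+(c+o(1))/\sqrt d$, with an explicit constant $c\approx0.464$.

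## 1 Introduction

### 1.1 Motivation for multivariate and non-normal equivalence testing

An equivalence test is meant to establish that an effect is negligible, so imprecise data should not count in its favour. Tuke *et al.* (2012) showed that the equivalence $P$-value fails this requirement. They then proved that the $q$-value of Storey (2003), written as a posterior probability, meets it. Their theorem allows any prior, but concerns a scalar normal statistic. Several common problems fall outside that setting.

*Illustration 1: Expression profiles.* A gene which is stable over $d+1$ time points has $d$ contrasts close to zero. Closeness may be judged coordinate by coordinate (Boulaguiem *et al.*, 2024), or through a quadratic form, which leads to noncentral chi-squared statistics (Morgenthaler and Staudte, 2016). One would like to know which choice gives a monotonic $q$-value, and for which cutoffs.

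*Illustration 2: Heavy tails.* Measurements subject to outliers are often given $t$ or Laplace errors. The question is then which error distributions preserve monotonicity.

*Illustration 3: Two platforms.* The errors of two measuring technologies may differ in shape as well as in scale. Comparing their $q$-values calls for a result that is not tied to one scale family.

We know of no earlier extension of the theorem of Tuke *et al.* to these problems, but there is related work. Vaeth (2025) orders symmetric scalar errors by the likelihood ratio, as we do, and shows that noise draws the posterior mean towards the centre of a symmetric log-concave prior. Koobs and Koning (2026) use total positivity to construct optimal e-values for equivalence. Sun *et al.* (2010) give monotonicity and log-concavity properties of noncentral chi-squared probabilities.

In Section 2, we set out the model, state the earlier theorem, and show that its coordinatewise analogue is false. In Section 3, we state our main result, which gives the sharp range of cutoffs in each dimension, and then show that its other assumptions are needed. In Section 4, we characterise the threshold for normal errors. Section 5 concludes, and the proofs are in three appendices.

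## 2 Equivalence $q$-values in $d$ dimensions

### 2.1 The $q$-value of a significance region

Let $\theta\in\mathbb R^d$ have an arbitrary prior distribution, and let $T$ be an estimator of $\theta$. Equivalence means that $\theta\in K$, and it is declared when $T\in\Gamma$. For independent and identically distributed tests, Storey (2003) shows that the positive false discovery rate is
$$
q=P(\theta\notin K\mid T\in\Gamma).
$$
Following Tuke *et al.*, we refer to this posterior probability as the $q$-value. It is considered only when $P(T\in\Gamma)>0$. Our main case is
$$
K=\{\theta:|\theta|<\varepsilon\},\qquad \Gamma=\{t:|t|<\ell\},\tag{1}
$$
where $\varepsilon,\ell>0$ and $|\cdot|$ is the Euclidean norm. The result to be improved is Theorem 2 of Tuke *et al.* (2012), which in this notation reads as follows.

**Theorem 1** (Tuke, Glonek and Solomon): Let $d=1$ and $T\mid\theta\sim N(\theta,\sigma^2)$, and take the regions (1) with $\ell<\varepsilon$. If $0<P(\theta\in K)<1$, then $q$ increases with $\sigma$.

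Statements about all priors reduce to statements about pairs of points. Write $g_i(\theta)=P(T\in\Gamma\mid\theta)$ under two error distributions $i=1,2$, and suppose that
$$
g_1(\theta)g_2(\theta')\ge g_2(\theta)g_1(\theta')\qquad\text{for all }\theta\in K,\ \theta'\notin K.\tag{2}
$$
Integrating $\theta$ over $K$ and $\theta'$ over its complement, both against the prior, gives $q_1\le q_2$. Conversely, if $g_1$ and $g_2$ are positive and $q_1\le q_2$ for all two-point priors, then (2) holds.

For the scale model $T=\theta+\sigma Z$, with $Z$ independent of $\theta$, we write $g(\theta,\sigma)$ and $q(\sigma)$. We call the pair $(K,\Gamma)$ *consistent* if $q(\sigma)$ is non-decreasing for every prior. When $g>0$, this is equivalent to
$$
g(\theta',\sigma)/g(\theta,\sigma)\ \text{ is non-decreasing in }\sigma\text{ for all }\theta\in K,\ \theta'\notin K.\tag{3}
$$

### 2.2 Spherically symmetric errors

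We assume that the error $T-\theta$ is independent of $\theta$ and has a density $f(|z|)$. Elliptical errors with a fixed shape matrix reduce to this case by a linear change of coordinates.

We say that $f_2$ is *noisier* than $f_1$ if
$$
f_1(r)f_2(s)\ge f_1(s)f_2(r)\qquad\text{for }0<r<s.\tag{4}
$$
This is the usual likelihood ratio order, applied to the length of the error. For scale models in which $Z$ has density $f(|z|)$, we use the condition
$$
u\mapsto\log f(e^u)\ \text{ is concave},\tag{C}
$$
where the value $-\infty$ is allowed. Equivalently, $\log|Z|$ has a log-concave density.

Condition (C) is the classical condition for a scale family to have a monotone likelihood ratio (Karlin, 1968). It holds for the normal distribution, all multivariate $t$-distributions, the densities proportional to $\exp(-|z|^p)$ with $p>0$, and the uniform distribution on a ball.

### 2.3 Inconsistency of $q$-values for rectangular regions

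It is tempting to apply Theorem 1 coordinate by coordinate. Take $d=2$, standard normal $Z$, $K=(-1,1)^2$ and $\Gamma=(-0.5,0.5)^2$. Put prior probability $1/2$ on each of $(0.9,0.9)\in K$ and $(1.1,0)\notin K$. Then
$$
g(\theta,\sigma)=\prod_{j=1}^2\left\{\Phi\Big(\frac{0.5-\theta_j}{\sigma}\Big)-\Phi\Big(\frac{-0.5-\theta_j}{\sigma}\Big)\right\},
$$
where $\Phi$ is the standard normal distribution function. At $\sigma=0.5$, $1$ and $2$, the $q$-values are approximately $0.64$, $0.55$ and $0.51$. Over this range, adding noise makes the evidence for equivalence look stronger.

## 3 Monotonicity of $q$-values for spherically symmetric errors

Balls behave better, although the permissible range of cutoffs shrinks on leaving one dimension. Define
$$
c_1=1,\qquad c_d=1/\sqrt2\quad\text{for }d\ge2.
$$
Our main result is proved in Appendix 1, after the geometric lemma on which it rests.

**Theorem 2**: Take the regions (1) in any dimension $d\ge1$.

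(i) If $\ell\le c_d\varepsilon$ and $f_2$ is noisier than $f_1$, then $q_1\le q_2$ for every prior. In particular, $(K,\Gamma)$ is consistent in every scale model satisfying (C).

(ii) If $\ell>c_d\varepsilon$, then $(K,\Gamma)$ is inconsistent in some scale model satisfying (C).

The constant $1/\sqrt2$ has a geometric meaning. Let a sphere grow about a point at distance $\varepsilon>\ell$ from the origin. For $d\ge2$, the fraction of the sphere inside $\Gamma$ rises until its radius equals the tangent length $\sqrt{\varepsilon^2-\ell^2}$. A sphere about the origin stays wholly inside $\Gamma$ until its radius is $\ell$. The first fraction keeps gaining on the second precisely when $\sqrt{\varepsilon^2-\ell^2}\ge\ell$. The work in the proof is to show that no other pair of centres is worse.

### 3.1 Necessity of the remaining assumptions

The next theorem, proved in Appendix 2, shows that condition (C) and the form (1) of the regions are both forced.

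**Theorem 3**: Consider a scale model in which $f$ is positive and continuous on $[0,\infty)$.

(i) If the regions (1) are consistent for one fixed $\varepsilon$ and a sequence of cutoffs $\ell\to0$, then (C) holds.

(ii) Let $K$ and $\Gamma$ be non-empty bounded open sets, with $\Gamma$ convex. If $(K,\Gamma)$ is consistent, then $K$ and $\Gamma$ are concentric balls.

For such densities, therefore, (C) is equivalent to consistency for all $\ell\le c_d\varepsilon$. Part (ii) shows that no bounded convex significance region can repair the example of Section 2.3. It also rules out off-centre intervals when $d=1$.

The proof of part (ii) shows that the boundary of $K$ lies in a level set of $g(\cdot,\sigma)$ for every $\sigma$. For normal errors, this makes it a stationary isothermic surface of the heat equation. That such surfaces force radial symmetry is known from Magnanini *et al.* (2006); see also Kawakami and Sakaguchi (2014). Convexity of $\Gamma$ permits a short direct argument here.

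## 4 The threshold for normal errors

Theorem 2 is sharp for the class (C), but a particular distribution may allow a larger cutoff. We now settle the normal case. Let $\phi$ be the standard normal density, and put
$$
\gamma=\min_{z\in\mathbb R}\left\{z+\frac{3\phi(z)}{\Phi(z)}\right\}\approx1.856.
$$
The minimum exists and is positive because $\phi(z)/\Phi(z)>\max(0,-z)$.

**Theorem 4**: Let $T\mid\theta\sim N_d(\theta,\sigma^2I)$. There is a constant $\rho_d$ with the following properties.

(i) A pair of non-empty bounded open sets $(K,\Gamma)$, with $\Gamma$ convex, is consistent if and only if they are concentric balls whose radii satisfy $\ell\le\rho_d\varepsilon$. In that case $q(\sigma)$ is strictly increasing whenever $0<P(\theta\in K)<1$.

(ii) $\rho_1=1$, and $1/\sqrt2<\rho_d<1$ for every $d\ge2$.

(iii) As $d\to\infty$,
$$
\rho_d=\frac1{\sqrt2}+\frac{\gamma}{4\sqrt d}+o(d^{-1/2}).
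$$

The case $d=1$ contains Theorem 1, together with the endpoint $\ell=\varepsilon$ and a converse. Part (ii) shows that the condition $\ell<\varepsilon$ is insufficient in every higher dimension. Part (iii) shows that $1/\sqrt2$ is the best dimension-free constant even for normal errors.

The proof, in Appendix 3, also identifies a least favourable prior: it is enough to check a prior supported on the centre of $K$ and one boundary point. Thus $\rho_d$ is the largest $\rho$ for which
$$
s\mapsto\frac{P\{\chi^2_d(s/\rho^2)<s\}}{P\{\chi^2_d(0)<s\}}
$$
is non-increasing on $(0,\infty)$, where $\chi^2_d(\delta)$ is chi-squared with noncentrality $\delta$.

## 5 Conclusion

The monotonicity found by Tuke *et al.* extends beyond normality and beyond one dimension. With spherical regions, the rule $\ell\le\varepsilon/\sqrt2$ guarantees it for every prior, every dimension and every error distribution satisfying (C). No larger constant does so in any dimension $d\ge2$, and rectangular margins in those dimensions admit no such guarantee.

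Like Theorem 1, these results condition on the event $T\in\Gamma$. They make no claim about the posterior probability given a single observed value of $T$.

## Appendix 1: Monotonicity for spherically symmetric errors

Fix $\ell$ and a unit vector $\mathbf e$, and let $U$ be uniform on the unit sphere of $\mathbb R^d$. Define
$$
\omega(a,r)=P(|a\mathbf e+rU|<\ell).
$$
This is the fraction lying in $\Gamma$ of a sphere of radius $r$ whose centre is at distance $a$ from the origin.

**Lemma 1**: Suppose $0\le a<a'$ and $\ell\le c_da'$. Then, for $0<r<s$,
$$
\omega(a,r)\,\omega(a',s)\ge\omega(a,s)\,\omega(a',r).
$$

*Proof.* The right side is zero unless both $r$ and $s$ lie in $I=(a'-\ell,a+\ell)$. For $r\in I$ we have $|r-a|<\ell$ and $|r-a'|<\ell$, so $\omega(a,r)$ and $\omega(a',r)$ are positive. We therefore need only show that $\omega(a',r)/\omega(a,r)$ is non-decreasing on $I$.

If $d=1$, then $\omega(a',r)=1/2$ on $I$, because $a'+r>\ell$. Also $\omega(a,r)$ equals $1$ for $r<\ell-a$ and $1/2$ elsewhere on $I$. This proves the lemma for $d=1$.

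Now let $d\ge2$ and $n=d-2$. Suppose that $x,r,\ell$ are the sides of a non-degenerate triangle, with angle $\alpha$ opposite $\ell$ and angle $\beta$ opposite $x$. Then $\omega(x,r)$ is a constant multiple of $\int_0^\alpha\sin^nt\,dt$. The cosine rule gives
$$
r\,\partial_r\cos\alpha=\frac{r^2+\ell^2-x^2}{2xr}=\frac\ell x\cos\beta .
$$
Since $x\sin\alpha=\ell\sin\beta$, it follows that $r\,\partial_r\alpha=-\cot\beta$. Hence
$$
-r\,\partial_r\log\omega(x,r)=J(\alpha)\cot\beta,\qquad J(\alpha)=\frac{\sin^n\alpha}{\int_0^\alpha\sin^nt\,dt}.\tag{5}
$$

We need two facts: $J$ decreases on $(0,\pi)$, and $J(\alpha)\tan\alpha$ increases on $(0,\pi/2)$. The first is clear on $[\pi/2,\pi)$. On $(0,\pi/2)$ both follow from the substitution $\sin t=v\sin\alpha$, which gives
$$
\frac1{J(\alpha)}=\int_0^1\frac{v^n\sin\alpha\,dv}{\sqrt{1-v^2\sin^2\alpha}},\qquad
\frac1{J(\alpha)\tan\alpha}=\int_0^1\frac{v^n\,dv}{\sqrt{1+(1-v^2)\tan^2\alpha}}.
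$$

Fix $r$, and parametrise the triangle by
$$
u=\cos\beta=\frac{r^2+\ell^2-x^2}{2r\ell}\in(-1,1),
$$
which decreases as $x$ increases. We have
$$
\cot\alpha=\frac{r-\ell u}{\ell\sqrt{1-u^2}},\qquad \frac{d}{du}\cot\alpha=\frac{ru-\ell}{\ell(1-u^2)^{3/2}}.
$$
Thus $\alpha$ increases for $u<\ell/r$ and decreases for $u>\ell/r$. Write the quantity in (5) as
$$
N(u)=\frac{u}{\sqrt{1-u^2}}\,J(\alpha).\tag{6}
$$
On $(-1,0]$, the function $-N$ is a product of two non-negative decreasing functions. So $N$ is increasing and non-positive on $(-1,0]$, and it is positive on $(0,1)$.

The functions $\omega(a,\cdot)$ and $\omega(a',\cdot)$ are continuous on $I$, and are smooth there except possibly at $r=\ell-a$. It remains to prove, for every other $r\in I$, that
$$
-r\,\partial_r\log\omega(a',r)\le-r\,\partial_r\log\omega(a,r).\tag{7}
$$

1. *Case 1: $r>\ell$.* Both $x=a$ and $x=a'$ give non-degenerate triangles, so it suffices to show that $N$ also increases on $[0,1)$. On $[\ell/r,1)$ the angle $\alpha$ decreases, so both factors in (6) increase. On $[0,\ell/r]$ the angle $\alpha$ is acute and increasing, and we write
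$$
N(u)=\frac u{1+u}\cdot\left(1+\frac{r-\ell}{\ell(1-u)}\right)\cdot J(\alpha)\tan\alpha .
$$
All three factors are non-negative and increasing, which proves (7).

2. *Case 2: $r\le\ell$.* The side $x=a'$ gives a non-degenerate triangle. Its parameter $u'$ satisfies $u'\le0$, since $a'^2\ge2\ell^2\ge r^2+\ell^2$. Hence $N(u')\le0$, and $N(u')\le N(u)$ for every $u>u'$. The second inequality gives (7) when $a>\ell-r$. When $a<\ell-r$, we have $\omega(a,\cdot)=1$ near $r$, and the first inequality gives (7). ∎

**Proof of Theorem 2.** (i) Let $S$ be the area of the unit sphere, with $S=2$ when $d=1$. In polar coordinates about $\theta$,
$$
g_i(\theta)=S\int_0^\infty\omega(|\theta|,r)f_i(r)r^{d-1}\,dr .
$$
Take $a=|\theta|<\varepsilon\le a'=|\theta'|$. Symmetrising the double integral, as in the composition formula of Karlin (1968), shows that $g_1(\theta)g_2(\theta')-g_2(\theta)g_1(\theta')$ equals
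$$
S^2\iint_{r<s}\big\{\omega(a,r)\omega(a',s)-\omega(a,s)\omega(a',r)\big\}\big\{f_1(r)f_2(s)-f_1(s)f_2(r)\big\}(rs)^{d-1}\,dr\,ds .
$$
This is non-negative by Lemma 1 and (4). So (2) holds, and $q_1\le q_2$.

For the scale model, let $\sigma_1<\sigma_2$ and $r<s$. The numbers $\log(r/\sigma_1)$ and $\log(s/\sigma_2)$ lie between $\log(r/\sigma_2)$ and $\log(s/\sigma_1)$, and the two pairs have the same sum. Thus (C) implies (4) for $f_i(r)=\sigma_i^{-d}f(r/\sigma_i)$.

(ii) Suppose $\ell>c_d\varepsilon$. We first find $0<\sigma_1<\sigma_2<\ell$, both continuity points of $\omega(\varepsilon,\cdot)$, such that $\omega(\varepsilon,\sigma_1)>\omega(\varepsilon,\sigma_2)$. If $d=1$, take $\sigma_1<\ell-\varepsilon<\sigma_2$, for which the two values are $1$ and $1/2$. If $d\ge2$, then for all $r$ just below $\ell$ the sides $\varepsilon,r,\ell$ form a non-degenerate triangle with $r^2+\ell^2>\varepsilon^2$. The angle $\beta$ is acute, so $\omega(\varepsilon,\cdot)$ is strictly decreasing there by (5).

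Now take $f(r)\propto r^{p-d}\exp(-r^p)$ with $p>0$, which satisfies (C). Then $|Z|^p$ is standard exponential, so $|Z|\to1$ in probability as $p\to\infty$. Therefore $g(0,\sigma_i)\to1$ and $g(\varepsilon\mathbf e,\sigma_i)\to\omega(\varepsilon,\sigma_i)$. For large $p$, (3) fails. ∎

## Appendix 2: Necessary conditions on the errors and the regions

**Proof of Theorem 3.** Here
$$
g(\theta,\sigma)=\sigma^{-d}\int_\Gamma f(|t-\theta|/\sigma)\,dt
$$
is positive and continuous, so consistency is equivalent to (3).

(i) Put $\psi(u)=\log f(e^u)$. Given $\delta>0$, take $|\theta|=\varepsilon e^{-\delta}$ and $|\theta'|=\varepsilon$, and let $\ell\to0$ in (3). It follows that $f(\varepsilon/\sigma)/f(\varepsilon e^{-\delta}/\sigma)$ is non-decreasing in $\sigma$. That is, $\psi(u+\delta)-\psi(u)$ is non-increasing in $u$. So $\psi$ is midpoint concave and, being continuous, is concave.

(ii) Each point of $\partial K$ lies outside $K$ and is a limit of points of $K$. For $\theta,\theta'\in\partial K$, it follows from (3) that both $g(\theta',\sigma)/g(\theta,\sigma)$ and its reciprocal are non-decreasing. The ratio is therefore constant. It equals $1$, because $\sigma^dg(\theta,\sigma)\to f(0)\operatorname{vol}(\Gamma)$ as $\sigma\to\infty$.

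Let $X$ be uniform on $\Gamma$. We have shown that, for each $v>0$, the expectation $Ef(v|X-\theta|)$ is the same for all $\theta\in\partial K$. For $0<s<d$,
$$
\int_0^\infty v^{s-1}Ef(v|X-\theta|)\,dv=E|X-\theta|^{-s}\int_0^\infty r^{s-1}f(r)\,dr,
$$
and both factors on the right are finite and positive. A moment generating function that is finite on an open interval determines the distribution. Applying this to $-\log|X-\theta|$, we find that the distribution of $|X-\theta|$ is the same for all $\theta\in\partial K$.

Move the origin to $EX$. Then $E|X-\theta|^2=E|X|^2+|\theta|^2$, so $\partial K$ lies in a sphere $|\theta|=\varepsilon$. Each component of the complement of this sphere is either contained in $K$ or disjoint from it. As $K$ is non-empty, bounded and open, it is the open ball of radius $\varepsilon>0$.

The essential supremum $M=\max_{t\in\overline\Gamma}|t-\theta|$ is also the same for all $|\theta|=\varepsilon$. Hence $|t|+\varepsilon\le M$ on $\overline\Gamma$, so $\overline\Gamma$ lies in the closed ball of radius $\ell=M-\varepsilon$. The only point of that ball at distance $M$ from $\theta$ is $-\ell\theta/\varepsilon$, so this point belongs to $\overline\Gamma$. Thus $\overline\Gamma$ contains the whole sphere of radius $\ell$. Since $\Gamma$ is open and convex, it is the open ball of radius $\ell$. ∎

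## Appendix 3: The threshold for normal errors

Put $\nu=d/2$. For $Y\sim N_d(a\mathbf e,I)$, with $a\ge0$ and $b>0$, define
$$
G(a,b)=P(|Y|<b),\qquad D(a,b)=-(a\partial_a+b\partial_b)\log G(a,b).
$$
For the regions (1) we have $g(\theta,\sigma)=G(|\theta|/\sigma,\ell/\sigma)$, and so
$$
\sigma\,\partial_\sigma\log g(\theta,\sigma)=D(|\theta|/\sigma,\ell/\sigma).\tag{8}
$$

**Lemma 2**: Fix $b>0$. Then $G(a,b)$ is strictly decreasing in $a$, and for $0\le a_1<a_2<a_3$,
$$
D(a_2,b)<\max\{D(a_1,b),D(a_3,b)\}.
$$

*Proof.* Let $\lambda=a^2/2$ and $x=b^2/2$. Let $p_k$ and $P_k$ be the density and distribution function, at $x$, of the gamma distribution with shape $\nu+k$ and unit scale. The Poisson mixture representation of the noncentral chi-squared distribution is $G=e^{-\lambda}\sum_{k\ge0}P_k\lambda^k/k!$. Since $P_{k-1}-P_k=p_k$ for $k\ge1$,
$$
\lambda\partial_\lambda G=-e^{-\lambda}\sum_k kp_k\frac{\lambda^k}{k!},\qquad x\partial_xG=e^{-\lambda}\sum_k xp_k\frac{\lambda^k}{k!}.
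$$
The first formula shows that $G$ is strictly decreasing in $a$. Together they give, for any real $c$,
$$
e^\lambda G\,(D-c)=\sum_k(v_k-c)P_k\frac{\lambda^k}{k!},\tag{9}
$$
where
$$
v_k=\frac{2(k-x)}{w_k},\qquad w_k=\frac{P_k}{p_k}=\int_0^x(s/x)^{\nu+k-1}e^{x-s}\,ds .
$$

The sequence $w_k$ is decreasing, and it is log-convex by the Cauchy–Schwarz inequality. For $k<x$, the sequence $-v_k$ is therefore positive and log-concave, and hence unimodal. For $k\ge x$, the sequence $v_k$ is non-negative and increases to infinity. It follows that $v_k-c$ has at most two changes of sign and is eventually positive.

By Descartes' rule for power series, a non-zero real entire series has no more positive zeros than its coefficients have changes of sign (Pólya and Szegő, 1976, Part Five, Chapter 1). So $D(\cdot,b)-c$ has at most two positive zeros. By (9), it is also positive for all large $a$.

Suppose the stated inequality fails. Then $D(\cdot,b)$ attains its maximum over $[a_1,a_3]$ at an interior point $a_*$. Since it takes each value only finitely often, it takes smaller values on both sides of $a_*$ within $(a_1,a_3)$. For $c$ slightly below $D(a_*,b)$, the function $D(\cdot,b)-c$ then has successive signs $-,+,-,+$. This gives three positive zeros, a contradiction. ∎

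To compare $D(a,b)$ with $D(0,b)$, let $R=I_\nu/I_{\nu-1}$ be the ratio of modified Bessel functions of the first kind. For $a,b>0$, put
$$
h=-D(0,b)=\frac{b^de^{-b^2/2}}{\int_0^br^{d-1}e^{-r^2/2}\,dr},\qquad \Delta=\frac{ab}{R(ab)}-a^2 .
$$

**Lemma 3**: Let $d\ge2$ and $a,b>0$. Then $h>\max(0,d-b^2)$, and the following hold.

(i) If $\Delta\le2h$, then $D(a,b)\ge D(0,b)$.

(ii) If $\Delta>0$ and $(d+a^2-b^2)\Delta/(2a^2+\Delta)>h$, then $D(a,b)<D(0,b)$.

*Proof.* Write $H=b\,\partial_b\log G>0$ and $V(a)=E(|Y|^2\mid|Y|<b)$, and let $\varphi$ be the density of $Y$. Given $|Y|=b$, the direction $Y/b$ has a von Mises–Fisher distribution, and the mean of $\mathbf e\cdot Y/b$ is $R(ab)$. The divergence theorem on $|y|<b$, applied to the fields $a\mathbf e\,\varphi(y)$ and $y\,\varphi(y)$, gives respectively
$$
a\,\partial_a\log G=-\frac ab R(ab)H,\qquad H=d+a^2-V(a)+a\,\partial_a\log G.
$$
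In particular, $d+a^2-V(a)>0$. Eliminating $H$, and using $aR(ab)/b=a^2/(a^2+\Delta)$, we obtain
$$
-D(a,b)=\{d+a^2-V(a)\}\,\frac{\Delta}{2a^2+\Delta}.\tag{10}
$$
The denominator is positive because $a^2+\Delta>0$.

At $a=0$, the second divergence identity reads $h=d-V(0)$, so $h>\max(0,d-b^2)$. The density of $|Y|$ at $r$, relative to its density when $a=0$, is proportional to $E\cosh(ar\,\mathbf e\cdot U)$, which increases with $r$. Hence $V(0)\le V(a)<b^2$, that is,
$$
d+a^2-b^2<d+a^2-V(a)\le a^2+h .
$$
The lower bound and (10) give (ii). For (i), if $\Delta\le0$ then (10) is non-positive. If $0<\Delta\le2h$, then (10) is at most $(a^2+h)\cdot2h/(2a^2+2h)=h$. ∎

**Proof of Theorem 4.** (i) By Theorem 3(ii) and a translation, we need only consider the regions (1). Put $\rho=\ell/\varepsilon$. By (3) and (8), consistency means that
$$
D(a,b)\le D(a',b)\qquad\text{whenever }b>0\text{ and }0\le a<b/\rho\le a'.
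$$
In particular, it implies
$$
D(b/\rho,b)\ge D(0,b)\qquad\text{for all }b>0.\tag{11}
$$
Conversely, suppose (11) holds. Lemma 2 with the points $0,a,b/\rho$ gives $D(a,b)<D(b/\rho,b)$ for $0<a<b/\rho$. With the points $0,b/\rho,a'$, it gives $D(a',b)>D(b/\rho,b)$ for $a'>b/\rho$. So (11) is equivalent to consistency, and it remains true when $\rho$ is decreased.

The set of $\rho>0$ satisfying (11) is closed in $(0,\infty)$ by continuity, and contains $c_d$ by Theorem 2. It contains no $\rho>1$: in that case $g(\varepsilon\mathbf e,\sigma)/g(0,\sigma)$ is always below $1$, yet tends to $1$ as $\sigma\to0$. The set is therefore an interval $(0,\rho_d]$ with $c_d\le\rho_d\le1$.

When $\rho\le\rho_d$, each ratio in (3) is non-decreasing and real analytic in $\sigma$. It is not constant, since it is below $1$ and tends to $1$ as $\sigma\to\infty$. It is therefore strictly increasing. Integrating the strict form of (2) proves the last assertion of (i).

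(ii) We have just shown that $\rho_1=1$, so let $d\ge2$. We use the bounds of Amos (1974): for $\nu\ge1$ and $x>0$,
$$
\nu-\tfrac12+\sqrt{(\nu-\tfrac12)^2+x^2}\ \le\ \frac{xI_{\nu-1}(x)}{I_\nu(x)}\ \le\ \nu+\sqrt{\nu^2+x^2}.\tag{12}
$$
When $a=b$, the lower bound gives $\Delta\ge1/2$. The expression in Lemma 3(ii) is then at least $d/(4b^2+1)$. This exceeds $h=O(b^de^{-b^2/2})$ for large $b$. So (11) fails at $\rho=1$, and $\rho_d<1$.

For the other bound, write $\kappa=\rho^{-2}$, $b^2=dy$ and $a^2=\kappa b^2$. The two sides of (12) differ by at most $1$, so
$$
dF(\kappa,y)-1\le\Delta\le dF(\kappa,y),\qquad F(\kappa,y)=\tfrac12+\sqrt{\tfrac14+\kappa y^2}-\kappa y.\tag{13}
$$
By Lemma 3(i), condition (11) holds if
$$
dF(\kappa,y)\le2h\qquad\text{for all }y>0.\tag{14}
$$
Note that $-2\le\partial_yF<0$ for $1\le\kappa\le2$, and that $F(2,1)=0$. Consequently $F(2,y)\le2\max(0,1-y)$, and Lemma 3 gives $dF(2,y)<2h$ for all $y>0$. This strict inequality extends to $y=0$, where $F=1$ and $h$ has limit $d$.

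By compactness, some $\kappa\in(1,2)$ satisfies $dF(\kappa,y)<2h$ for $0\le y\le2$, and also $F(\kappa,2)<0$. As $F$ decreases in $y$, (14) holds for this $\kappa$. Hence $\rho_d>1/\sqrt2$.

(iii) Fix $t>0$, and set $\kappa=2-t/\sqrt\nu$ and $y=1+z/\sqrt\nu$. Write $m(z)=\phi(z)/\Phi(z)$. As $d\to\infty$, uniformly for bounded $z$,
$$
dF(\kappa,y)=\tfrac43(t-z)\sqrt\nu+O(1),\qquad h=2\sqrt\nu\,\{m(z)+o(1)\}.\tag{15}
$$
The first expansion holds because both partial derivatives of $F$ at $(2,1)$ equal $-2/3$. For the second, the notation of Lemma 2 gives $h=2xp_0/P_0$ with $x=\nu+z\sqrt\nu$. Then $\sqrt\nu\,p_0\to\phi(z)$ by Stirling's formula, and $P_0\to\Phi(z)$ by the central limit theorem.

Suppose first that $t<\gamma$. We verify (14) for large $d$ in three ranges.

1. *Case 1: $|z|\le\gamma$.* By (15), $dF-2h=\tfrac43\sqrt\nu\,\{t-z-3m(z)+o(1)\}$, which is negative by the definition of $\gamma$.

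2. *Case 2: $z>\gamma$.* Here $dF$ is less than its value at $z=\gamma$, which is negative by (15).

3. *Case 3: $z<-\gamma$.* Here $dF-2h\le d\{F-2(1-y)\}$. The right side is non-decreasing in $y$. At $z=-\gamma$ it equals $\{\tfrac43(t+\gamma)-4\gamma\}\sqrt\nu+O(1)$, which is negative.

Thus $\rho_d^{-2}\le2-t/\sqrt\nu$ for large $d$.

Suppose next that $t>\gamma$, and take $z$ with $z+3m(z)=\gamma$. By (13) and (15), $\Delta=\tfrac43(t-z)\sqrt\nu+O(1)$, which is eventually positive. Since $a^2\sim2d$ and $b^2\sim d$,
$$
\frac{(d+a^2-b^2)\Delta}{2a^2+\Delta}-h=\tfrac23\sqrt\nu\,\{t-\gamma+o(1)\}>0
$$
for large $d$. By Lemma 3(ii), condition (11) fails, so $\rho_d^{-2}>2-t/\sqrt\nu$.

Letting $t$ approach $\gamma$ from either side gives $\rho_d^{-2}=2-\{\gamma+o(1)\}\sqrt{2/d}$, which is equivalent to (iii). ∎
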